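# Similarities as Features: Sharp Generalization Bounds for Every Symmetric Regularizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

This report determines how far the error of a linear classifier on similarity features can exceed its empirical risk. For positive semidefinite similarities, we give an upper bound for every symmetric norm on the weights, every number of prototypes, and every level of the empirical risk. The prototypes may be the training samples themselves. The bound depends on an effective dimension computed from the dual norm of explicit vectors, and lower bounds match it up to absolute constants. It strengthens the similarities-as-features theorem of Chen et al. and remains informative where the optimal margin and VC bounds for general halfspaces are both vacuous.

## 1 Introduction

A classifier that uses similarities as features describes a sample by its similarities to a list of prototypes and applies a linear rule to that description. Given a sample space $\Omega$, a similarity $\psi:\Omega\times\Omega\to\mathbb R$ and prototypes $\tilde x_1,\dots,\tilde x_m$, the discriminant is $f_w(x)=\sum_j w_j\psi(x,\tilde x_j)$. The weights are fitted to $n$ labeled samples under a constraint $\|w\|\le\beta$. In practice the training samples often double as the prototypes, and several different norms are used.

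Chen et al. [1, Theorem 2] treat the Euclidean norm and a positive semidefinite (PSD) similarity bounded by $\kappa^2$. They show that, with probability at least $1-\delta$, the error of every such classifier exceeds its empirical risk by at most

$$4\beta\kappa^2\sqrt{\frac mn}+\sqrt{\frac{\ln(2/\delta)}{2n}}.\tag{1}$$

Their empirical risk omits the prototypes, and (1) tends to zero only if $m=o(n)$. They leave the case $m=n$ unresolved.

We make three contributions: (1) we replace this bound by one that holds for every symmetric norm, allows the prototypes to overlap the training set, and shrinks with the empirical risk; (2) we prove matching lower bounds for each such norm; and (3) we evaluate the result for the regularizers of three standard similarity-based classifiers. Section 2 gives the setting and the known bounds. Section 3 presents the theorems and examples, and Section 4 lists open questions. Table 1 collects the symbols used most often.

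Table 1: Key Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n$ | number of training samples | $R(f)$ | misclassification probability |
| $m$ | number of prototypes | $\hat R(f)$ | empirical truncated hinge risk |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_*$ | regularizing norm and its dual | $\tau$ | upper limit on $\hat R(f)$ |
| $\mathbf 1$ | all-ones vector | $\ell$ | $\ln(e/\tau)$ |
| $B$ | $\beta\kappa^2\Vert\mathbf 1\Vert_*$ | $\lambda_j$ | $\ln(em/j)$ |
| $I_A$ | indicator of $A$ | $c$, $C$ | positive absolute constants |

Unnumbered constants may change from line to line, and $\asymp$ denotes equality up to constant factors.

## 2 Regularized Classifiers on Similarity Features

### 2.1 Similarities, Prototypes and Regularizers

We assume that there are maps $\phi,\chi$ from $\Omega$ to a Hilbert space such that

$$\psi(a,b)=\langle\phi(a),\chi(b)\rangle,\qquad \|\phi(a)\|_2\le\kappa,\quad\|\chi(b)\|_2\le\kappa.\tag{2}$$

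A PSD similarity bounded by $\kappa^2$ satisfies (2) with $\phi=\chi$. Condition (2) also admits asymmetric and indefinite similarities, including differences of bounded PSD kernels.

Let $(x_1,y_1),(x_2,y_2),\dots$ be i.i.d. on $\Omega\times\{\pm1\}$. The first $n$ pairs form the training set. The prototypes are the $x_j$ with $j\in J$, where $J$ is any fixed set of $m$ indices. Thus they may be held out, taken from the training set, or partly unlabeled. We make the usual assumption that the suprema below are measurable. With the truncated hinge loss $L_t(u)=\min\{1,\max\{1-u,0\}\}$, let

$$R(f)=P(yf(x)\le0),\qquad \hat R(f)=\frac1n\sum_{i=1}^nL_t(y_if(x_i)).$$

A norm on $\mathbb R^m$ is *symmetric* if it is unchanged by permutations and sign changes of the coordinates. We study the class

$$F=\{f_w:\|w\|\le\beta\}$$

for an arbitrary symmetric norm. Graepel et al. use $\|w\|_2$ in a support vector machine (SVM) [2] and $\|w\|_1$ in a linear programming (LP) machine [3]. The potential SVM (P-SVM) of Hochreiter and Obermayer [4] combines $\|w\|_1$ with a box constraint.

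### 2.2 Known Bounds

Fix $\tau\in(0,1]$ and put $\ell=\ln(e/\tau)$. We compare bounds of the following form: with probability at least $1-\delta$, every $f\in F$ with $\hat R(f)\le\tau$ satisfies

$$R(f)\le\hat R(f)+C\left(\sqrt{\frac{\tau\,(d+\ln(e/\delta))}{n}}+\frac{d+\ln(e/\delta)}n\right).\tag{3}$$

The choice $\tau=1$ covers all of $F$. For the Euclidean norm $B=\beta\kappa^2\sqrt m$, so (1) corresponds to $\tau=1$ and $d=B^2$.

Every $f\in F$ is a linear function of $\phi(x)$ of norm at most $B/\kappa$. Larsen and Schalburg [5] prove the optimal margin bound for all such functions, matching the lower bound of Grønlund et al. [6]. It gives (3) with $d=B^2\ell$, with the larger 0–1 margin loss in place of $L_t$. The VC bound of Li et al. [7] gives $d=m\ell$. For the hard-margin SVM solution with held-out prototypes, the bound of Hanneke and Kontorovich [8] gives error of order $(B^2+\ln(1/\delta))/n$. The guarantees of Balcan et al. [9] for the 1-norm are also quadratic in $B$. None of these bounds is informative when $m\ge n$ and $B^2\ge n$.

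## 3 Generalization Bounds for Symmetric Regularizers

### 3.1 Upper and Lower Bounds

The regularizer enters our results through one number.

**Definition 1 (Effective Dimension)** *For $1\le k\le m$, let $a^{(k)}\in\mathbb R^m$ have entries $a^{(k)}_j=\min\{k,\lambda_k,\lambda_j\}^{1/2}$, where $\lambda_j=\ln(em/j)$. Set*

$$r_k=\frac{\beta\kappa^2\,\|a^{(k)}\|_*}{\sqrt k}\quad(k\le m),\qquad r_k=r_m\,e^{1-k/m}\quad(k>m).$$

*The effective dimension $d(\beta,\ell)$ is the largest integer $k\ge1$ with*

$$k\le m\ell\qquad\text{and}\qquad r_k^2\ge\max\{1,k/\ell\},\tag{4}$$

*or zero if there is none.*

Symmetric norms and their duals are monotone in the absolute values of the coordinates. Hence $r_k$ is nonincreasing, and (4) holds exactly for $1\le k\le d(\beta,\ell)$. Note that $r_1=B$ and $r_m=B/\sqrt m$.

**Theorem 1 (Upper Bound for Every Symmetric Regularizer)** *There is an absolute constant $C$ with the following property. Take any similarity satisfying (2), any distribution, any symmetric norm, and any $n$, $m$, $J$, $\beta>0$, $\tau\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in F$ with $\hat R(f)\le\tau$ satisfies (3) with $d=d(16\beta,\ell)$.*

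All proofs are deferred to the appendix.

Condition (4) implies $d(\beta,\ell)\le\ell\min\{B^2,m\}$. So, apart from constants, Theorem 1 is never weaker than the margin and VC bounds of Section 2.2. A union bound over integer $\ell$ and dyadic $B\ge1$ makes it simultaneous in $\tau$ and $\beta$. This replaces 16 by 32 and adds $O(1+\ln\ell+\ln\ln(eB))$ to $d$.

**Theorem 2 (Lower Bound for Every Symmetric Regularizer)** *Let $\psi(a,b)=\kappa^2\langle a,b\rangle$ on the unit ball of an infinite-dimensional Hilbert space. There are absolute constants $c,C$ with the following property. Take any symmetric norm and any $n,m,J,\beta,\tau$, and suppose that $m\ge C$ and*

$$d:=\min\{d(c\beta,\ell),\lfloor n\tau\rfloor\}\ge C.$$

*Then each of the following holds for some distribution.*

*(a) With probability at least $1/2$, some $f\in F$ has $\hat R(f)\le\tau$ and $R(f)\ge\hat R(f)+c\sqrt{\tau d/n}$.*

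*(b) With probability at least $1/2$, some $f\in F$ has $\hat R(f)=0$ and $R(f)\ge cd/n$.*

*(c) For a given $\delta$ with $27\le\ln(1/\delta)\le n\tau$, with probability at least $\delta$ some $f\in F$ has $\hat R(f)\le\tau$ and $R(f)\ge\hat R(f)+c\sqrt{\tau\ln(1/\delta)/n}$.*

Parts (a) and (c) match (3) when $n\tau\ge d(\beta,\ell)+\ln(e/\delta)$. For smaller $\tau$ and fixed $\delta$, the gap stops decreasing. To see this, let $k_0$ be the largest $k\le n$ with $d(\beta,\ln(en/k))\ge k$. Part (b) at level $k_0/n$ and Theorem 1 at level $\min\{1,(k_0+1)/n\}$ show that the worst-case gap has order $k_0/n$ for all $\tau\le k_0/n$.

These comparisons allow an absolute constant factor in $\beta$. For the norms considered next, once $B\ge C$ that factor changes the effective dimension by only a constant factor.

### 3.2 Examples

**Proposition 1 (Standard Regularizers)** *Let $B\ge1$. For each norm in Table 2,*

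$$d(\beta,\ell)\asymp m\min\{\ell,\ \ln(1+A/m)\},$$

*and in particular $d(\beta,\ell)\asymp A$ when $A\le m$. In the first row the constants depend on $p$.*

Table 2: Values of $A$ for Standard Regularizers

| Norm | $B$ | $A$ |
|---|---|---|
| $\Vert w\Vert_p$, $1<p\le\infty$ (SVM: $p=2$) | $\beta\kappa^2m^{1-1/p}$ | $\min\{B^2,\ B\sqrt\ell\}$ |
| $\Vert w\Vert_1$ (LP machine) | $\beta\kappa^2$ | $A_1=\min\Big\{B^2\ell,\ B^2\ln\big(e+\frac m{B^2}\big),\ B\sqrt{\ell\ln\big(e+\frac m{B\sqrt\ell}\big)}\Big\}$ |
| $\max\{\Vert w\Vert_1,N\Vert w\Vert_\infty\}$, $N\in\{1,\dots,m\}$ (P-SVM) | $\beta\kappa^2$ | $\min\{A_1,\ B^2\lambda_N,\ B\sqrt{\ell\lambda_N}\}$ |

For the SVM, the quantity $B^2\ell$ of [5] can therefore be replaced by its square root, logarithm included. With $\beta$ and $\kappa$ fixed, the condition $m=o(n)$ of [1] relaxes to $m=o(n^2)$.

As an illustration, let every training sample be a prototype and let $B=\sqrt n$, so that the bounds of Section 2.2 are vacuous. The worst cases are then as follows.

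- For the SVM, the gap has order $\sqrt\tau\,(\ell/n)^{1/4}$ when $\tau\ge\sqrt{(\ln n)/n}$. The error at zero empirical risk has order $\sqrt{(\ln n)/n}$.
- For the LP machine, the gap has order $\sqrt\tau\,(\ell\ln n/n)^{1/4}$ when $\tau\ge(\ln n)/\sqrt n$. The error at zero empirical risk has order $(\ln n)/\sqrt n$.
- Adding a box constraint with $N\asymp n$ to the LP machine restores the SVM rates.

### 3.3 Relation to Earlier Analyses

Sabato et al. [10] bound the fat-shattering dimension by separating a few leading directions from a remainder of small norm. In the simplest case above (Euclidean norm, held-out prototypes, $\tau=1$), their bound and a trace estimate would give the linear dependence on $B$ up to logarithms. Smola et al. [11] and Williamson et al. [12] estimate entropy numbers of regularized expansions, and Mendelson and Schechtman [13] bound shattering dimensions by volume ratios. Alon et al. [14] turn a fat-shattering dimension into an optimal additive deviation bound. To our knowledge, no earlier work determines the dependence on the regularizer and the empirical risk together, as Theorems 1 and 2 do.

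Our proofs borrow several ideas. Symmetrization for sample-dependent classes is developed by Jaeger [15]. Gaussian smoothing comes from the PAC-Bayes margin bounds of Langford and Shawe-Taylor [16] and McAllester [17]. Larsen and Schalburg [5] introduced the device of randomizing only to an accuracy polynomial in $\tau$ and treating the remainder by contraction. The 1-norm case of our covering lemma is classical (see [12]). The lower bound combines the small-ball approach to random polytopes [18] with the use of undersampled points, as in [6].

## 4 Conclusions and Open Questions

For similarities that factor through a Hilbert space, one explicit quantity governs the uniform generalization gap of similarity features under any symmetric norm. Both theorems hold for every index set $J$, so reusing training samples as prototypes does not change the worst-case order.

Theorem 2 concerns guarantees that hold for the whole class, and a particular training algorithm may do better. It also excludes bounded $m$ and bounded effective dimension. We do not know a comparable formula for all symmetric norms when the similarity is only assumed to be bounded. Regularizers that are not permutation invariant, such as group norms, are also not covered.

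## Appendix

Dividing $\phi$ and $\chi$ by $\kappa$ and multiplying $\beta$ by $\kappa^2$, we assume $\kappa=1$. We identify $F$ with the set

$$T=\Big\{\sum_jw_j\chi(\tilde x_j):\|w\|\le\beta\Big\}$$

through $f(x)=\langle h,\phi(x)\rangle$, $h\in T$. The $\sigma_i$ are independent uniform signs, and $z_1^*\ge z_2^*\ge\cdots$ are the sorted absolute entries of a vector $z$. We first list the published results that we use.

**Lemma 1 (Standard Tools)**

*(i) [7] There is a constant $C_1$ with the following property. Take a class of sets of VC dimension at most $V\ge1$, and $0<\nu\le1/e$, $0<\alpha<1$. Let $\hat P$ be the empirical measure of at least $C_1(V\ln(1/\nu)+\ln(1/\delta))/(\alpha^2\nu)$ i.i.d. samples. With probability at least $1-\delta$, every set $A$ in the class satisfies $|P(A)-\hat P(A)|\le\alpha(P(A)+\hat P(A)+\nu)$.*

*(ii) (Sudakov; see [19]) Let $g$ be a standard Gaussian vector. A subset $K$ of Euclidean space with $\mathbf E\sup_{h\in K}\langle g,h\rangle\le\omega$ is covered by at most $\exp(C\omega^2/\epsilon^2)$ balls of radius $\epsilon$.*

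*(iii) (Maurey; see [12]) A convex combination of vectors in the unit ball of a Hilbert space is within $s^{-1/2}$ of an average of $s$ of them, with repetitions allowed.*

*(iv) [20] If changing one sign changes $Z(\sigma_1,\dots,\sigma_n)$ by at most $2a$, then $\ln\mathbf Ee^Z\le\mathbf EZ+na^2/2$.*

*(v) [21] If $X$ is binomial with parameters $n,p$, where $p,\epsilon\in(0,1/2]$ and $\epsilon^2np\ge3$, then $P(X\le(1-\epsilon)np)\ge e^{-9\epsilon^2np}$.*

*(vi) [22] Distinct cell counts $X_1,\dots,X_M$ of a multinomial vector satisfy $P(X_j>a\text{ for all }j)\le\prod_jP(X_j>a)$.*

We also need the contraction principle of [19] with an offset. Let $\Psi$ be convex and nondecreasing, let $\zeta$ be 1-Lipschitz with $\zeta(0)=0$, and let $g_0,\dots,g_n$ be bounded functions of $h$. Then

$$\mathbf E\Psi\Big(\sup_h\Big[g_0+\sum_{i=1}^n\sigma_i\zeta(g_i)\Big]\Big)\le\mathbf E\Psi\Big(\sup_h\Big[g_0+\sum_{i=1}^n\sigma_ig_i\Big]\Big).\tag{5}$$

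By conditioning, it suffices to check $n=1$. The two numbers $\sup_h[g_0\pm\zeta(g_1)]$ have maximum $\sup_h[g_0+|\zeta(g_1)|]$ and sum $\sup_{h,h'}[g_0(h)+g_0(h')+|\zeta(g_1(h))-\zeta(g_1(h'))|]$. Neither quantity decreases when $\zeta$ is removed, so (5) follows by weak majorization.

Now let $K$ be a ball of radius $r$, let $\|v_i\|_2\le1$, and let $\rho:\mathbb R\to[0,a]$ be $\Lambda$-Lipschitz. We have $\mathbf E\sup_{h\in K}\sum_i\sigma_i\langle h,v_i\rangle\le r\sqrt n$. Together with (5) for linear $\Psi$ and Lemma 1(iv), this gives, for $\mu>0$,

$$\ln\mathbf E\exp\sup_{h\in K}\mu\sum_{i=1}^n\sigma_i\rho(\langle h,v_i\rangle)\le\mu\Lambda r\sqrt n+\frac{n\mu^2a^2}2.\tag{6}$$

To prove Theorem 1, we cover $T$ by balls and control each ball separately.

**Lemma 2 (Covering)** *For any prototypes and any $k\ge1$, the set $T$ is covered by at most $e^{Ck}$ balls of radius $2r_k$.*

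**Proof:** Write $\chi_j=\chi(\tilde x_j)$ and work in the span of these vectors. First let $k\le m$, and put $a=a^{(k)}$, $\omega=r_k\sqrt k$ and $\alpha^2=\min\{k,\lambda_k\}\ge1$. Let $j_0$ be the largest $j\le m$ with $\lambda_j\ge\alpha^2$. Then $a_j=\alpha$ for $j\le j_0$, $a_j=\sqrt{\lambda_j}$ for $j>j_0$, and $\lambda_{j_0}\le\alpha^2+\ln2\le2\alpha^2$. By symmetry of the norm, $\|w\|\le\beta$ implies

$$\sum_ja_jw_j^*\le\omega.\tag{7}$$

Split $w=w'+w''$, where $w'$ keeps the $j_0$ entries of largest absolute value. It suffices to cover each of the sets $\{\sum_jw_j'\chi_j\}$ and $\{\sum_jw''_j\chi_j\}$ by $e^{Ck}$ balls of radius $r_k$.

By (7), $\|w'\|_1\le\omega/\alpha$. If $\alpha^2=k$, one ball covers the first set. Otherwise $\alpha^2=\lambda_k<k$, and we apply Lemma 1(iii) to the vectors $\pm\chi_j$ with $s=\lceil k/\lambda_k\rceil\le\min\{m,2k/\lambda_k\}$. The resulting radius is $\omega/(\alpha\sqrt s)\le r_k$. The number of centers is at most

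$$\binom{2m+s-1}{s}\le\Big(\frac{3em}s\Big)^s\le\exp\big(s(\ln3+\lambda_k+\ln\lambda_k)\big)\le e^{6k}.$$

For the second set, let $g$ be standard Gaussian, $Z_j=\langle g,\chi_j\rangle$ and $V=m^{-1}\sum_je^{Z_j^2/4}$. Then $V\ge1$ and $\mathbf EV\le\sqrt2$. From $je^{(Z_j^*)^2/4}\le mV$ we obtain $Z_j^*\le2\sqrt{V\lambda_j}$. Moreover, $(w'')_j^*\le w^*_{\max\{j,j_0\}}$, and Jensen's inequality gives

$$\sum_{j\le j_0}\sqrt{\lambda_j}\le j_0\sqrt{\lambda_{j_0}+1}\le\sqrt3\,j_0\alpha.$$

Consequently, by (7),

$$\sum_jw_j''Z_j\le2\sqrt V\Big(\sqrt3\,j_0\alpha w_{j_0}^*+\sum_{j>j_0}a_jw_j^*\Big)\le2\sqrt{3V}\,\omega.$$

The expected supremum is thus at most $5\omega$. Lemma 1(ii) with $\epsilon=r_k$ supplies the cover.

For $k>m$, start from the cover for $k=m$. The span has dimension at most $m$, so each of its balls is covered by $(3r_m/r_k)^m\le e^{3k}$ balls of radius $2r_k$. ■

**Lemma 3 (One Ball)** *Let $K$ be a ball with any center $h_0$ and radius $r$ in a finite-dimensional Euclidean space, and let $\tau\in(0,1]$. There is a function $\varphi(h,v)$, defined for $h\in K$ and $\|v\|_2\le1$, such that*

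$$I_{\{\langle h,v\rangle\le0\}}\le\varphi(h,v)\le L_t(\langle h,v\rangle)\tag{8}$$

*and, for all $\eta>0$ and all $v_1,\dots,v_n$ in the unit ball,*

$$\ln\mathbf E\exp\sup_{h\in K}\sum_i(\eta\sigma_i-16\eta^2)\varphi(h,v_i)\le1+\ell r^2I_{\{r>1/4\}}+8n\eta^2\tau.\tag{9}$$

**Proof:** Suppose first that $r\le1/4$. Take $\varphi(h,v)=L_t(\langle h,v\rangle)I_{\{\langle h_0,v\rangle\le1/4\}}$, which satisfies (8). Let $n_0$ be the number of indices with $\langle h_0,v_i\rangle\le1/4$. At these indices $\varphi\ge1/2$ throughout $K$, and at the others $\varphi=0$. By (6), the left side of (9) is at most $\eta\sqrt{n_0}/4+\eta^2n_0/2-8\eta^2n_0\le1$.

Now suppose that $r>1/4$. With $\Phi$ the standard normal distribution function, define

$$G(u)=\Phi(-u\sqrt{2\ell}),\qquad\rho=\min\{G,G(1)\},\qquad\varphi=\min\Big\{1,\frac{G-\rho}{1/2-G(1)}\Big\},$$

all evaluated at $u=\langle h,v\rangle$. Note that $G(1)\le e^{-\ell}/2\le1/4$. The function $\varphi$ equals 1 for $u\le0$, equals 0 for $u\ge1$, and is convex on $[0,1]$. This proves (8).

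Moreover, $\varphi$ is a 4-Lipschitz function of $G-\rho$ that vanishes at zero, and $\varphi\ge G-G(1)$. Use (5) to replace $\eta\sigma_i\varphi$ by $4\eta\sigma_i(G-\rho)$, and then use the last inequality in the offset. With $\mu=8\eta$ and $u_i=\langle h,v_i\rangle$, the Cauchy–Schwarz inequality bounds the left side of (9) by

$$\tfrac12\ln\mathbf Ee^{U_1}+\tfrac12\ln\mathbf Ee^{U_2}+8n\eta^2e^{-\ell},\tag{10}$$

where

$$U_1=\sup_{h\in K}\sum_i\Big(\mu\sigma_i-\frac{\mu^2}2\Big)G(u_i),\qquad U_2=\sup_{h\in K}\sum_i(-\mu\sigma_i)\rho(u_i).$$

To bound $U_1$, add one coordinate and extend each $v_i$ to a unit vector $\bar v_i$. Let $Q_h$ be the Gaussian law with mean $(h,0)$ and covariance $(2\ell)^{-1}$ times the identity. Then $G(u_i)=Q_h\{\xi:\langle\xi,\bar v_i\rangle\le0\}$ and $\mathrm{KL}(Q_h\|Q_{h_0})\le\ell r^2$. Put

$$H(\xi)=\sum_i(\mu\sigma_i-\mu^2/2)I_{\{\langle\xi,\bar v_i\rangle\le0\}}.$$

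The change-of-measure inequality $\mathbf E_{Q_h}H\le\mathrm{KL}(Q_h\|Q_{h_0})+\ln\mathbf E_{Q_{h_0}}e^H$ gives $e^{U_1}\le e^{\ell r^2}\mathbf E_{Q_{h_0}}e^H$. For each $\xi$ we have $\mathbf E_\sigma e^{H(\xi)}\le1$, because $\cosh\mu\le e^{\mu^2/2}$. Hence $\ln\mathbf Ee^{U_1}\le\ell r^2$.

The function $\rho$ takes values in $[0,e^{-\ell}]$ and has Lipschitz constant $|G'(1)|\le\sqrt\ell\,e^{-\ell}$. By (6),

$$\ln\mathbf Ee^{U_2}\le\mu e^{-\ell}r\sqrt{\ell n}+\tfrac12n\mu^2e^{-2\ell}\le\tfrac12\ell r^2+n\mu^2e^{-2\ell}.$$

Since $e^{-\ell}=\tau/e$, the expression (10) is at most $\ell r^2+20n\eta^2e^{-\ell}\le\ell r^2+8n\eta^2\tau$. ■

**Proof of Theorem 1:** Let $k=d(16\beta,\ell)+1$ and $\Delta=k+\ln(1/\delta)$. At radius $16\beta$, this $k$ violates one of the two conditions in (4).

*Case 1: $k\le m\ell$.* Then $(16r_k)^2<\max\{1,k/\ell\}$, so $r=4r_k$ satisfies $\ell r^2I_{\{r>1/4\}}\le k$. For $0<\eta\le1/32$, let

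$$Z=\sup_{f\in F}\frac{n\eta}2\big[(1-16\eta)R(f)-(1+16\eta)\hat R(f)\big].$$

Draw an independent copy $(x_i',y_i')_{i\le n}$ of the training set, and write $v_i=y_i\phi(x_i)$ and $v_i'=y_i'\phi(x_i')$. The set $T$ does not depend on the copy, so Jensen's inequality gives

$$\mathbf Ee^Z\le\mathbf E\exp\sup_{h\in T}\frac\eta2\sum_i\Big[(1-16\eta)I_{\{\langle h,v_i'\rangle\le0\}}-(1+16\eta)L_t(\langle h,v_i\rangle)\Big].$$

Exchange the $i$th training pair with its copy whenever $\sigma_i=-1$. This preserves the joint distribution and turns $T$ into a set $T_\sigma$. Let $T'$ be the set obtained by exchanging all $n$ pairs. Setting coordinates of $w$ to zero does not increase its norm, so $T_\sigma\subseteq T+T'$ for every $\sigma$.

Condition on all the samples, and work in the span of the finitely many feature vectors involved. By Lemma 2, $T+T'$ is covered by $e^{Ck}$ balls of radius $r$ that do not depend on $\sigma$. On each ball, (8) bounds the exchanged exponent by

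$$\frac12\sum_i(\eta\sigma_i-16\eta^2)\varphi(h,v_i')+\frac12\sum_i(-\eta\sigma_i-16\eta^2)\varphi(h,v_i).$$

Applying Cauchy–Schwarz and (9), and summing over the balls, we obtain $\ln\mathbf Ee^Z\le Ck+8n\eta^2\tau$.

By Markov's inequality, $Z\le C\Delta+8n\eta^2\tau$ with probability at least $1-\delta$. On this event, every $f\in F$ with $\hat R(f)\le\tau$ satisfies

$$R(f)-\hat R(f)\le96\eta\tau+\frac{C\Delta}{n\eta}.$$

The choice $\eta=\min\{1/32,\sqrt{\Delta/(n\tau)}\}$ gives (3).

*Case 2: $k>m\ell$.* Put $\nu=\max\{e^{-\ell},8C_1\Delta/n\}$. We may assume $n>2m$ and $\nu\le1/e$, since otherwise (3) is trivial for large $C$. Condition on the prototypes. The remaining $n'\ge n-m>n/2$ training pairs are i.i.d., and the error sets $A_f=\{(x,y):yf(x)\le0\}$ have VC dimension at most $m$. Hence Lemma 1(i) applies with $\alpha=\sqrt{2C_1\Delta/(n\nu)}\le1/2$.

If $\hat R(f)\le\tau$, then $\hat P(A_f)\le(n/n')\hat R(f)\le\min\{2\tau,\hat R(f)+2m/n\}$. Therefore

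$$R(f)\le\hat R(f)+\frac{2m}n+2\alpha(4\tau+\nu)\le\hat R(f)+\frac{2\Delta}n+C\sqrt{\frac{\nu\Delta}n},$$

which implies (3). ■

For Theorem 2, we show that random prototypes can make $T$ contain a ball whose radius matches Lemma 2. Here $\phi$ and $\chi$ are the identity. Let $\pi_k$ be the law of $(v,1)/\sqrt2\in\mathbb R^{k+1}$, where $v$ is uniform on the unit sphere of $\mathbb R^k$.

**Lemma 4 (Inscribed Ball)** *There are constants $c_0,c_1\in(0,1)$ with the following property. Let $1\le k\le c_0m$, and draw the prototypes from a distribution $P\ge\pi_k/2$ on the unit ball of $\mathbb R^{k+1}$. With probability at least $0.9$, $T$ contains every $h\in\mathbb R^{k+1}$ with $\|h\|_2\le c_1r_k$.*

**Proof:** Write $v=g/\|g\|_2$ with $g$ standard Gaussian, and let $1\le q\le k$. The events $g_1\ge\sqrt q$ and $\sum_{i\ge2}g_i^2\le2k$ are independent and have probabilities at least $e^{-2q}/\sqrt{2\pi}$ and $1/2$. Together they imply $v_1\ge\sqrt{q/(3k)}$.

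Let $u=(u',u'')\in\mathbb R^k\times\mathbb R$ be a unit vector with $u''\ge0$. Rotation invariance and $\|u'\|_2+u''\ge1$ give

$$P\Big(\langle u,x\rangle\ge\sqrt{q/(6k)}\Big)\ge\frac{e^{-2q}}{4\sqrt{2\pi}}\ge e^{-5q}.$$

Apply Lemma 1(i) to halfspaces, with $V=k+2$, $\nu=e^{-\lambda_k/2}$, $\alpha=1/5$ and $\delta=0.1$. Since $m=ke^{\lambda_k-1}$, a small enough $c_0$ ensures both the sample size condition and $\lambda_k\ge10$. With probability at least $0.9$, every halfspace $A$ with $P(A)\ge\nu$ then contains at least $mP(A)/2$ prototypes.

On this event, take any unit vector $u$ and put $z_j=\langle u,\tilde x_j\rangle$. Replacing $u$ by $-u$ if necessary, we see that for $1\le q\le\min\{k,\lambda_k/10\}$ at least $me^{-6q}$ indices have $|z_j|\ge\sqrt{q/(6k)}$. For $j\le m'=\lfloor e^{-6}m\rfloor$, the choice $q=\min\{k,\lambda_k/10,\frac16\ln(m/j)\}$ yields

$$z_j^*\ge a_j^{(k)}/\sqrt{60k}.$$

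The entries of $a^{(k)}$ are nonincreasing and split into at most 1000 consecutive groups of size at most $m'$. The first group has the largest dual norm, so $\|z\|_*\ge\|a^{(k)}\|_*/(1000\sqrt{60k})$. Thus

$$\sup_{h\in T}\langle u,h\rangle=\beta\|z\|_*\ge c_1r_k$$

for every unit $u$. Since $T$ is compact and convex, it contains the stated ball. ■

**Proof of Theorem 2:** Put $m_0=\min\{d,m\}$ and $\gamma=\min\{c_0/444,\ e^{-57}/111\}$. We take $C\ge1/\gamma$, so that $\gamma m_0\ge1$, and $c\le c_1/80$. By (4), $d\le m\ell$ and $c^2r_d^2\ge\max\{1,d/\ell\}$.

*Parameters.* Define

$$k=\lfloor c_0m_0\rfloor,\qquad b=\lceil\gamma d/\ell\rceil,\qquad q=\lfloor(k-1)/b\rfloor,\qquad M=\lceil e^{54+\gamma d/b}\rceil.$$

Since $d/\ell\le m_0$, we have $b\le2\gamma m_0$ and $1/2\le\gamma d/b\le\ell$. It follows that

$$\gamma d\le b\ln M\le111\gamma d,\qquad e^{54}\le M\le e^{56}/\tau.\tag{11}$$

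Also $q-1\ge(c_0m_0-2-2b)/b\ge c_0m_0/(2b)$. Hence $\theta=M^{-1/(q-1)}$ satisfies $\theta^{-2}\le e^{d/m_0}$.

*Construction.* By comparing volumes, a maximal $\theta$-separated subset of the unit ball of $\mathbb R^{q-1}$ has at least $M$ points. Lifting them to a hemisphere gives $M$ unit vectors in $\mathbb R^q$ with pairwise inner products at most $1-\theta^2/2$. Place a copy $v_{i1},\dots,v_{iM}$ of these vectors in each of $b$ disjoint blocks of $q$ coordinates among the first $k-1$ coordinates of $\mathbb R^{k+1}$. With $e_k,e_{k+1}$ the last two basis vectors, call $x_{ij}=(v_{ij}+e_k)/\sqrt2$ a *marked* point.

Give every marked point probability $p$, where $bMp\le1/2$, and distribute the remaining mass according to $\pi_k$. All labels are $+1$.

Let $W$ be a set of marked points with at most one point in each block. With $\Gamma=4/\theta^2$, define

$$h'=(\Gamma-1)e_k-\Gamma\sum_{x_{ij}\in W}v_{ij},\qquad h_W=\sqrt2\,\big(h'+(1+\|h'\|_2)e_{k+1}\big).$$

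The function $f_W=\langle h_W,\cdot\rangle$ equals $-1$ on $W$. It is at least 1 on all other marked points and on the support of $\pi_k$. Therefore $R(f_W)=|W|p$, and $\hat R(f_W)$ is the fraction of training samples that lie in $W$. Furthermore,

$$\|h_W\|_2\le5\Gamma\sqrt b\le20e^{d/m_0}\sqrt b,\qquad r_k\ge r_{m_0}=e^{d/m_0-1}r_d\ge\frac{e^{d/m_0-1}}c\sqrt{\frac b2}.$$

So $\|h_W\|_2\le c_1r_k$. By Lemma 4, with probability at least $0.9$ all the functions $f_W$ belong to $F$.

*Undersampled points.* Below we call a marked point *light* if its count in the training set is at most a specified threshold. The threshold will make each marked point light with probability at least $M^{-1/2}$. By Lemma 1(vi), a given block has no light point with probability at most $e^{-\sqrt M}\le0.1$. By Markov's inequality, at least half the blocks have a light point with probability at least $0.8$.

Let $W$ contain one light point from each such block. A union bound, which is valid for every $J$, shows that with probability at least $0.7$ we have both $|W|\ge b/2$ and $f_W\in F$.

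*Part (a).* Take $p=e^{-57}\tau/b$. By (11) and $d\le n\tau$, we have $bMp\le1/2$ and $np\ge\ln M$. Put $\epsilon^2=\ln M/(18np)$ and use the threshold $(1-\epsilon)np$. Lemma 1(v) gives the required probability $M^{-1/2}$. Then $\hat R(f_W)\le bp\le\tau$, and

$$R(f_W)-\hat R(f_W)\ge\frac{b\epsilon p}2=\sqrt{\frac{(bp)(b\ln M)}{72n}}\ge\sqrt{\frac{e^{-57}\gamma}{72}}\sqrt{\frac{\tau d}n}.$$

*Part (b).* Take $p=\ln M/(4n)$, which is smaller than the value in (a), and use the threshold zero. A marked point is light with probability $(1-p)^n\ge e^{-2np}=M^{-1/2}$. Then $\hat R(f_W)=0$ and $R(f_W)\ge bp/2\ge\gamma d/(8n)$.

*Part (c).* Put all the mass on one unit vector, with label $-1$ having probability $\tau/2$. Since $B=r_1\ge r_d\ge1$, some $f\in F$ equals 1 at this vector. Then $R(f)=\tau/2$, and $n\hat R(f)$ is binomial. Lemma 1(v) with $\epsilon^2=2\ln(1/\delta)/(9n\tau)$ shows that $R(f)-\hat R(f)\ge\sqrt{\tau\ln(1/\delta)/(18n)}$ with probability at least $\delta$.

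Taking $c$ no larger than the three constants just obtained completes the proof. ■

**Proof of Proposition 1:** Let $A_0=\min\{B^2,B\sqrt\ell\}$. Since $r_m^2=B^2/m$, we have $d(\beta,\ell)\ge m$ exactly when $A_0\ge m$. In that case $A\asymp A_0$ in every row, and for $x=k/m\ge1$ condition (4) reads

$$x\le\ell,\qquad e^{2x-2}\le B^2/m,\qquad xe^{2x-2}\le(B\sqrt\ell/m)^2.$$

This gives $d(\beta,\ell)\asymp m\min\{\ell,\ln(eA_0/m)\}$, as claimed.

If $A_0<m$, then $d(\beta,\ell)<m$ and $A\le Cm$, so we must show $d(\beta,\ell)\asymp A$. For $k\le m$, put $\Theta_k=kr_k^2/B^2$. Condition (4) becomes

$$k\le B^2\Theta_k\qquad\text{and}\qquad k\le B\sqrt{\ell\,\Theta_k}.$$

In the first row, let $p'$ be the conjugate exponent. Then $1\le\Theta_k^{p'/2}\le\int_0^1\ln^{p'/2}(e/u)\,du$, so $\Theta_k\asymp1$. In the second row, $\Theta_k=\min\{k,\lambda_k\}$. In the third row, the dual norm is the average of the $N$ largest absolute entries, and $N^{-1}\sum_{j\le N}\lambda_j\le2\lambda_N$. Hence $\Theta_k\asymp\min\{k,\lambda_k,\lambda_N\}$.

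Finally, for $x\ge1$ and $s\in\{1/2,1\}$, the largest $k\le m$ with $k\le x\lambda_k^s$ has order $\min\{m,x\ln^s(e+m/x)\}$. Substituting gives the entries of Table 2. ■

## References

[1] Y. Chen, E. K. Garcia, M. R. Gupta, L. Cazzanti, and A. Rahimi, "Similarity-based classification: Concepts and algorithms," University of Washington, Tech. Rep. UWEETR-2008-0005, Dec. 2008.

[2] T. Graepel, R. Herbrich, P. Bollmann-Sdorra, and K. Obermayer, "Classification on pairwise proximity data," in *Advances in Neural Information Processing Systems*, 1998.

[3] T. Graepel et al., "Classification on proximity data with LP-machines," in *Proc. Intl. Conf. Artificial Neural Networks*, 1999.

[4] S. Hochreiter and K. Obermayer, "Support vector machines for dyadic data," *Neural Computation*, vol. 18, pp. 1472–1510, 2006.

[5] K. G. Larsen and N. Schalburg, "Tight generalization bounds for large-margin halfspaces," arXiv:2502.13692, 2025.

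[6] A. Grønlund, L. Kamma, and K. G. Larsen, "Near-tight margin-based generalization bounds for support vector machines," in *Proc. Intl. Conf. Machine Learning*, 2020.

[7] Y. Li, P. M. Long, and A. Srinivasan, "Improved bounds on the sample complexity of learning," *J. Computer and System Sciences*, vol. 62, pp. 516–527, 2001.

[8] S. Hanneke and A. Kontorovich, "Sharp margin-based generalization bounds for realizable SVM," arXiv:2609.17845, 2026.

[9] M.-F. Balcan, A. Blum, and N. Srebro, "Improved guarantees for learning via similarity functions," in *Proc. Conf. Learning Theory*, 2008.

[10] S. Sabato, N. Srebro, and N. Tishby, "Tight sample complexity of large-margin learning," in *Advances in Neural Information Processing Systems*, 2010.

[11] A. J. Smola, J. Shawe-Taylor, B. Schölkopf, and R. C. Williamson, "The entropy regularization information criterion," in *Advances in Neural Information Processing Systems*, 1999.

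[12] R. C. Williamson, A. J. Smola, and B. Schölkopf, "Entropy numbers of linear function classes," in *Proc. Conf. Computational Learning Theory*, 2000.

[13] S. Mendelson and G. Schechtman, "The shattering dimension of sets of linear functionals," *Annals of Probability*, vol. 32, pp. 1746–1770, 2004.

[14] N. Alon, S. Hanneke, S. Moran, and T. Waknine, "Uniform convergence at optimal rate and scale," arXiv:2610.24336, 2026.

[15] S. A. Jaeger, "Generalization bounds and complexities based on sparsity and clustering for convex combinations of functions from random classes," *J. Machine Learning Research*, vol. 6, pp. 307–340, 2005.

[16] J. Langford and J. Shawe-Taylor, "PAC-Bayes & margins," in *Advances in Neural Information Processing Systems*, 2002.

[17] D. McAllester, "Simplified PAC-Bayesian margin bounds," in *Proc. Conf. Learning Theory*, 2003.

[18] S. Mendelson, "On the geometry of random polytopes," in *Geometric Aspects of Functional Analysis*. Springer, 2020.

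[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[20] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[21] P. Klein and N. E. Young, "On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms," *SIAM J. Computing*, vol. 44, pp. 1154–1172, 2015.

[22] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Annals of Statistics*, vol. 11, pp. 286–295, 1983.
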